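\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\dU}{d_{\mathrm P}^{\infty}}
\newcommand{\aosc}{a_{\mathrm{osc}}}
\newcommand{\asm}{a_{\mathrm{sm}}}
\newcommand{\adim}{a_{\mathrm{dim}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Dimension Dependence in the Functional Central Limit Theorem for Nonlinear Stochastic Approximation}
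\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-based inference for stochastic approximation replaces the normalized cumulative error by a Brownian motion. Li, Liang and Zhang recently bounded the resulting Prokhorov error under martingale-difference noise, for one fixed scalar projection and without tracking the dimension. Under their assumptions we treat the whole vector-valued path, and we find how the worst-case error depends on the dimension $d$ and the horizon $T$. Let $p$ be the noise moment order, $\gamma\le1/3$ the covariance-stabilization exponent and $\alpha$ the step-size exponent. The rate, capped at one, is
\[
(d+\log T)^{1/3}T^{-\gamma}+T^{-\frac{p-2}{2(p+1)}}+(d/T)^{\frac12-\frac1p}
+T^{-\frac{1-\alpha}2}\sqrt{\log T}+T^{\frac12-\alpha}.
\]
Our upper and lower bounds agree up to constants free of $d$ and $T$ if $\gamma\le1/4$, or $p\le4$, or $d\le T^{1/3}$. They always agree up to a factor $\log T$. The Brownian approximation holds uniformly over the model class exactly when $d=o(T^{3\gamma})$. Even for a scalar projection, three of the four terms in the earlier bound are improved. In place of the Skorokhod embedding, the proof realizes the noise martingale as the filter of a hidden Gaussian walk.
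\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} Primary 60F17; secondary 62L20, 60G42, 60B10.

\section{Introduction}

Stochastic approximation (SA) locates a root $x^\star\in\R^d$ of a mean field by correcting the current estimate $x_t$ once per noisy observation \cite{RM}. Averaging the iterates makes the method asymptotically efficient \cite{PJ}. The uncertainty of the average is often assessed from the same run, through the piecewise linear path with grid values
\begin{equation}\label{eq:Phi}
\Phi_T(n/T)=\frac1{\sqrt T}\sum_{t=1}^n(x_{t+1}-x^\star),\qquad 0\le n\le T.
\end{equation}
Random scaling \cite{Lee}, for example, builds a normalizing matrix from all coordinates of $\Phi_T$ and takes its critical values from the Brownian limit $Z_\star$.

Li, Liang and Zhang \cite[Theorem~3.1]{LLZ} quantified this limit. For each fixed $\theta\in\R^d$ they proved the Prokhorov bound
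\begin{equation}\label{eq:LLZ}
\dP(\theta^\top\Phi_T,\theta^\top Z_\star)\lesssim
\Big(T^{-\gamma}+T^{-\frac{p-2}{2(p+1)}}+T^{-\frac{1-\alpha}2}\Big)\sqrt{\log T}
+T^{-\frac{(\alpha-1/2)q}{q+1}}.
\end{equation}
Here the step size is of order $t^{-\alpha}$, the noise has $p$ conditional moments, its covariance stabilizes with exponent $\gamma$, and $2q$ moments of the iterate error are controlled. The implied constant depends on $d$ in an unspecified way.

The proof of \eqref{eq:LLZ} uses a Skorokhod embedding, which has no general analogue for vector martingales \cite{MP}. It therefore gives no joint control of two coordinates. The first open problem in \cite[Section~6]{LLZ} asks for a vector-valued or direction-uniform bound with the optimal dependence on $d$. The scalar problem is not closed either. Two of the lower bounds in \cite{LLZ} lack the logarithm in \eqref{eq:LLZ}, and the nonlinear one uses models whose smoothness constant grows with $T$. This paper addresses the following question.
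\begin{center}
\emph{How large can the Brownian approximation error of the full SA path be,\\ as a function of both the horizon and the dimension?}
\end{center}

\subsection{Our contributions}

Put
\[
\aosc=\frac{p-2}{2(p+1)},\qquad \adim=\frac12-\frac1p,\qquad \asm=\frac{1-\alpha}2,
\]
and define
\begin{equation}\label{eq:R}
\cR_{T,k}=
\underbrace{(k+\log T)^{1/3}T^{-\gamma}}_{\text{covariance error}}
+\underbrace{T^{-\aosc}+(k/T)^{\adim}}_{\text{limited moments}}
+\underbrace{T^{-\asm}\sqrt{\log T}}_{\text{smoothing}}
+\underbrace{T^{1/2-\alpha}}_{\text{nonlinearity}}.
\end{equation}

Theorem~\ref{thm:upper} bounds the error of every normalized $k$-dimensional linear image of $\Phi_T$ by $C\cR_{T,k}$, in the uniform metric. The constant depends on neither $k$ nor $d$. Taking $k=d$ gives the full path, and taking $k=1$ gives a dimension-free bound uniform over unit directions. Only the case $q=1$ of the iterate-moment assumption is needed.

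Theorem~\ref{thm:overall} shows that every term of \eqref{eq:R} is necessary, logarithms included, within one class of models with fixed constants. One gap remains. If $p>4$, $\gamma\ge\min\{\adim,1/3\}$ and $k>T^{1/3}$ all hold, our upper bound can exceed the lower bound by a factor of at most $\log T$.

The main tool is the coupling in Lemma~\ref{lem:filter}. If the quadratic variation of a continuous vector martingale stays below the covariance of a Gaussian walk, the martingale can be realized as the conditional mean of that walk. The coupling error is then conditionally Gaussian, and its covariance is the difference of the two matrices. We enforce the required matrix inequality by reflection at the boundary of the positive-semidefinite cone or, when $p>4$, by a matrix feedback.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|f\|_\infty=\sup_r\|f(r)\|$. The symbols $\wedge,\vee$ denote minimum and maximum, and $\preceq$ is the semidefinite order. Functions of symmetric matrices are defined spectrally; in particular $A=A_+-A_-$. For $A\succeq0$ we use the monotone, subadditive quantity
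\[
|A|_T=\tr A+4\|A\|\log T .
\]
Conditional expectation given $\cF_t$ is $\E_t$. Constants $C,c>0$, and the meaning of ``$T$ large'', depend only on the parameters $K,p,\alpha,\eta,\gamma$ of Section~\ref{sec:ass}. They never depend on a dimension.

\subsection{Organization}

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the upper bound, and Section~\ref{sec:rel} reviews related work. The appendices prove three auxiliary lemmas and the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Polyak--Ruppert averaging and its functional limit}

A model consists of a measurable field $g:\R^d\to\R^d$ with $g(x^\star)=0$, a deterministic point $x_1$, and noise $(\epsilon_t)$ adapted to a filtration $(\cF_t)$ with $\cF_0$ trivial. The iterates are
\[
x_{t+1}=x_t-\eta_tg(x_t)+\eta_t\epsilon_t,\qquad \Delta_t=x_t-x^\star .
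\]
The path $\Phi_T$ is given by \eqref{eq:Phi}, and $M_T$ is the linear interpolation of $M_T(n/T)=T^{-1/2}\sum_{t\le n}\epsilon_t$. With $G$ and $S$ as below and $W$ a standard Brownian motion in $\R^d$, the limit is $Z_\star=G^{-1}S^{1/2}W$.

\subsection{Path-space metrics}

Given a metric on paths, the Prokhorov distance between the laws of $X$ and $Y$ is the infimum of all $\delta>0$ such that
\begin{equation}\label{eq:prok}
\Pp(X\in A)\le\Pp(Y\in A^\delta)+\delta\quad\text{for every Borel set }A,
\end{equation}
where $A^\delta$ is the open $\delta$-neighborhood of $A$. We write $\dU$ for this distance under $\|\cdot\|_\infty$. We write $\dP$ for the distance under the $J_1$ metric used in \cite{LLZ},
\[
d_{\mathrm S}(f,f')=\inf_\lambda\Big\{\sup_{s<t}\Big|\log\frac{\lambda(t)-\lambda(s)}{t-s}\Big|\vee\|f\circ\lambda-f'\|_\infty\Big\},
\]
where $\lambda$ ranges over increasing homeomorphisms of $[0,1]$. For continuous paths $\dP\le\dU$. We prove upper bounds for $\dU$ and lower bounds for $\dP$, so every result holds in both metrics. If $\Pp(\|X-Y\|_\infty>a)\le a'$ under some coupling, then $\dU(X,Y)\le a\vee a'$.

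\subsection{Quantitative model assumptions}\label{sec:ass}

To make uniformity in $d$ meaningful, we collect the model constants into one number $K\ge1$.

\begin{assumption}[Quadratic remainder and stability]\label{A1}
There is a matrix $G$ with $\|G\|\le K$ such that $\|g(x)-G(x-x^\star)\|\le K\|x-x^\star\|^2$ for all $x$. There is a symmetric matrix $\Pi$ with $K^{-1}I\preceq\Pi\preceq KI$ and $G^\top\Pi+\Pi G\succeq K^{-1}I$.
\end{assumption}

\begin{assumption}[Step sizes]\label{A2}
$\eta_t=\eta t^{-\alpha}$, where $\eta>0$ and $1/2<\alpha<1$.
\end{assumption}

\begin{assumption}[Martingale-difference noise]\label{A3}
For some $p>2$ and all $t$, $\E_{t-1}\epsilon_t=0$ and $\E_{t-1}\|\epsilon_t\|^p\le K$ almost surely.
\end{assumption}

\begin{assumption}[Covariance stabilization]\label{A4}
For some $S\succeq0$, some $\gamma\in(0,1/3]$ and all $T\ge2$,
\[
\E\max_{n\le T}\Big\|\sum_{t\le n}\E_{t-1}[\epsilon_t\epsilon_t^\top]-nS\Big\|\le KT^{1-3\gamma}.
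\]
\end{assumption}

\begin{assumption}[Mean-square error]\label{A5}
$\E\|\Delta_t\|^2\le K\eta_t$ for all $t$.
\end{assumption}

Every model covered by \cite[Theorem~3.1]{LLZ} satisfies these assumptions for some $K$. The local quadratic bound and the global bound assumed there give a global quadratic bound. The Lyapunov equation supplies $\Pi$ because $-G$ is Hurwitz, and Assumption~\ref{A5} is the weakest case $q=1$ of their moment condition. A model with $\gamma>1/3$ also has exponent $1/3$; in fact its conditional covariance is constant, as one sees by letting $T\to\infty$.

The matrix $S$ may be singular. Assumptions~\ref{A3} and~\ref{A4} give $\tr S\le K$.

\section{Main Results}\label{sec:main}

\subsection{Upper Bounds}

\begin{theorem}[Quantitative functional CLT for vector-valued SA paths]\label{thm:upper}
Suppose Assumptions~\ref{A1}--\ref{A5} hold. Let $T\ge3$, $k\ge1$, and $L\in\R^{k\times d}$ with $\|L\|\le1$. If
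\begin{equation}\label{eq:range}
p\le4,\qquad\text{or}\qquad\gamma<\adim\wedge\tfrac13,\qquad\text{or}\qquad k\le T^{1/3},
\end{equation}
then
\begin{equation}\label{eq:upper}
\dU(L\Phi_T,LZ_\star)\le C\,\cR_{T,k}.
\end{equation}
Whether or not \eqref{eq:range} holds,
\begin{equation}\label{eq:upper2}
\dU(L\Phi_T,LZ_\star)\le C\min\big\{\cR_{T,k}\log T,\ \cR_{T,k}+(k/T)^{1/4}\big\}.
\end{equation}
The constant $C$ depends only on $K,p,\alpha,\eta,\gamma$.
\end{theorem}

Since $\adim>1/4$ for $p>4$, condition \eqref{eq:range} holds for all $p$, $k$ and $T$ when $\gamma\le1/4$.

\medskip\noindent\textit{\textbf{The role of the dimension.}}
Only the noise contributes dimension-dependent terms. A normalized covariance discrepancy of size $\varepsilon$ can displace the path by $\sqrt{\varepsilon(k+\log T)}$. Assumption~\ref{A4} allows such a discrepancy with probability $T^{-3\gamma}/\varepsilon$. Equating the two quantities gives the first term of \eqref{eq:R}. The term $(k/T)^{\adim}$ comes from about $k$ inputs of size $(T/k)^{1/p}$, too few to look Gaussian in $k$ dimensions.

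\medskip\noindent\textit{\textbf{The step-size tradeoff.}}
The smoothing and nonlinear exponents balance at $\alpha=2/3$, whatever the dimension. For instance, if $p=4$ and $\gamma=1/3$, the full path has error $O(T^{-1/6}\sqrt{\log T})$ for every $d\le T^{1/3}$. With $p=4$, the best exponent in \eqref{eq:LLZ} is $1/7$, for one projection in fixed dimension and with $q=2$.

\medskip\noindent\textit{\textbf{Comparison with the earlier bound.}}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
&\cite[Theorem~3.1]{LLZ}&Theorem~\ref{thm:upper}, under \eqref{eq:range}\\
\midrule
Path&$k=1$, fixed $d$&$k$-dimensional, uniform in $d$\\
Covariance&$T^{-\gamma}\sqrt{\log T}$&$T^{-\gamma}(k+\log T)^{1/3}$\\
Moments&$T^{-\aosc}\sqrt{\log T}$&$T^{-\aosc}+(k/T)^{\adim}$\\
Smoothing&$T^{-\asm}\sqrt{\log T}$&$T^{-\asm}\sqrt{\log T}$\\
Nonlinearity&$T^{-(\alpha-1/2)q/(q+1)}$&$T^{-(\alpha-1/2)}$\\
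\bottomrule
\end{tabular}
\end{center}
For $k\le T^{1/(p+1)}$ the term $(k/T)^{\adim}$ is at most $T^{-\aosc}$. The last row is consistent with the lower bound \cite[Theorem~3.6]{LLZ}. As its authors note, the models there have no common quadratic-remainder constant.

\subsection{Mechanism-specific Lower Bounds}

Fix $p,\alpha,\eta,\gamma$. Let $\mathfrak C_d$ be the class of all $d$-dimensional models satisfying Assumptions~\ref{A1}--\ref{A5} with the constant $K$, and put
\[
\cD_{T,d}=\sup_{\mathfrak C_d}\ \dP(\Phi_T,Z_\star).
\]
The theorems below hold for all $d\ge1$, $K\ge K_0$ and $T\ge T_0$, where $K_0$ and $T_0$ depend only on $p,\alpha,\eta,\gamma$. Complete proofs of the first three are in Appendix~\ref{app:lower}.

\subsubsection{Error due to conditional-covariance stabilization}

\begin{theorem}\label{thm:cov}
$\cD_{T,d}\ge c\min\{1,(d+\log T)^{1/3}T^{-\gamma}\}$.
\end{theorem}

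\begin{proof}[Proof idea]
A rare event switches on a covariance perturbation. An isotropic perturbation gives the factor $d^{1/3}$. A rapidly alternating one changes the modulus of continuity and gives the factor $(\log T)^{1/3}$.
\end{proof}

\subsubsection{Error due to limited noise moments}

\begin{theorem}\label{thm:mom}
$\cD_{T,d}\ge c\min\{1,T^{-\aosc}+(d/T)^{\adim}\}$.
\end{theorem}

\begin{proof}[Proof idea]
The noise is i.i.d.\ and usually zero. One large input gives the first term, as in \cite[Theorem~3.4]{LLZ}. Fewer than $d$ inputs along the axes leave the endpoint sparse, which gives the second.
\end{proof}

\subsubsection{Error due to smoothing and nonlinearity}

\begin{theorem}\label{thm:rec}
$\cD_{T,d}\ge c\{T^{-\asm}\sqrt{\log T}+T^{1/2-\alpha}\}$.
\end{theorem}

\begin{proof}[Proof idea]
The first term is \cite[Theorem~3.5]{LLZ}; we include a short proof for completeness. For the second, a quadratic remainder of constant sign shifts the endpoint, as in \cite{BNS}.
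\end{proof}

\subsubsection{Putting all pieces together}

\begin{theorem}[Worst-case error of the full path]\label{thm:overall}
If \eqref{eq:range} holds with $k=d$, then
\[
c\,(1\wedge\cR_{T,d})\le\cD_{T,d}\le C\,(1\wedge\cR_{T,d}).
\]
Otherwise the same holds with $C\log T$ in place of $C$. In all cases, $\cD_{T,d_T}\to0$ if and only if $d_T=o(T^{3\gamma})$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:cov}--\ref{thm:rec} with Theorem~\ref{thm:upper} for $L=I$. In the last claim, necessity follows from Theorem~\ref{thm:cov}. Sufficiency follows from the second bound in \eqref{eq:upper2}, since $3\gamma\le1$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{sec:proof}

We first compare $\Phi_T$ with $G^{-1}M_T$ by dimension-free estimates, and then couple the noise path with Brownian motion. Since $\dU\le1$, we may assume that $T$ is large. Throughout, $\nu=(p/2)\wedge2$. The identity $p/2-1=(p+1)\aosc$ gives
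\begin{equation}\label{eq:osc}
T(\sqrt T\rho)^{-p}\le T^{-\aosc}\qquad\text{whenever }\rho\ge T^{-\aosc}.
\end{equation}

\subsection{Probability and coupling tools}

We use Freedman's inequality \cite{Fr}: if real martingale differences satisfy $|D_j|\le a$ and $\sum_j\E_{j-1}D_j^2\le v$, then
\[
\Pp\Big(\max_n\Big|\sum_{j\le n}D_j\Big|>z\Big)\le2\exp\{-z^2/(2v+2az)\}.
\]

\begin{lemma}[Dimension-free Fuk--Nagaev inequality]\label{lem:FN}
Let $D_j$ be martingale differences in a Euclidean space. Suppose $\sum_j\E_{j-1}\|D_j\|^2\le v$ and $\sum_j\E_{j-1}\|D_j\|^p\le v_p$ almost surely, with $v,v_p$ deterministic. Then, for $z>0$,
\[
\Pp\Big(\max_n\Big\|\sum_{j\le n}D_j\Big\|>z\Big)\le Ce^{-cz^2/v}+Cv_pz^{-p},
\]
where $C,c$ depend only on $p$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. The next lemma replaces the Skorokhod embedding. It combines Gaussian completion of a martingale \cite{Dv,EMZ} with the sequential construction of intertwined processes \cite{DF}.

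\begin{lemma}[Filtering coupling]\label{lem:filter}
Let $(\cG_i)_{i=0}^n$ be a filtration with $\cG_0$ trivial. Let $U_i\in\R^k$ and bounded matrices $Q_i\succeq0$ be $\cG_i$-measurable, with
\begin{equation}\label{eq:exp}
\E\big[\exp(\mathrm i\,u^\top U_i+\tfrac12u^\top Q_iu)\mid\cG_{i-1}\big]=1,\qquad u\in\R^k.
\end{equation}
Let $\Sigma_i\succeq0$ be deterministic and let $\Lambda_i\succeq0$ be $\cG_{i-1}$-measurable. Put $\Gamma=\sum_{i\le n}\Lambda_i$, and suppose that
\[
P_i:=\sum_{l\le i}(\Sigma_l+\Lambda_l-Q_l)\succeq0\qquad\text{for every }i.
\]
Then $(U_i,Q_i,\Lambda_i)_{i\le n}$ can be coupled with mutually independent vectors $Z_i\sim\cN(0,\Sigma_i)$ so that, for every $y>0$ and every set $\mathcal I$ of at most $T$ indices,
\begin{equation}\label{eq:filter}
\Pp\Big(\max_{i\in\mathcal I}\Big\|\sum_{l\le i}(U_l-Z_l)\Big\|>4\sqrt y\Big)
\le\frac2T+\Pp\Big(|\Gamma|_T\vee\max_{i\in\mathcal I}|P_i|_T>y\Big).
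\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_i=(U_i,Q_i,\Lambda_{i+1})$, with $\Lambda_{n+1}=0$. By the tower property we may assume that $\cG_i=\sigma(\omega_{\le i})$. On a new space we construct successively $Z_i$, a standard Gaussian vector $\xi_i$, and $\omega_i$. Write
\[
J_i=\sum_{l\le i}\Lambda_l^{1/2}\xi_l,\qquad D_i=J_i+\sum_{l\le i}(Z_l-U_l).
\]
The induction hypothesis is that $\omega_{\le i}$ has its original law and that $D_i\sim\cN(0,P_i)$ given $\omega_{\le i}$. It is trivial for $i=0$.

Suppose it holds at $i-1$. Draw $Z_i$ and $\xi_i$ independently of each other and of everything constructed so far. Given $\omega_{<i}$, the vector $D^-=D_{i-1}+Z_i+\Lambda_i^{1/2}\xi_i$ has law $\cN(0,P^-)$, where $P^-=P_{i-1}+\Sigma_i+\Lambda_i$.

On the original space, let $\widetilde D=U_i+P_i^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Since $P_i=P^--Q_i$, condition \eqref{eq:exp} gives
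\[
\E\big[e^{\mathrm iu^\top\widetilde D}\mid\omega_{<i}\big]
=\E\big[e^{\mathrm iu^\top U_i-u^\top(P^--Q_i)u/2}\mid\omega_{<i}\big]=e^{-u^\top P^-u/2}.
\]
Thus $(\omega_{<i},\widetilde D)$ and $(\omega_{<i},D^-)$ have the same law. On the new space, use fresh randomness to draw $\omega_i$ from its regular conditional law given $(\omega_{<i},\widetilde D)$, evaluated at $(\omega_{<i},D^-)$. Then $(\omega_{\le i},D^-)$ has the law of $(\omega_{\le i},\widetilde D)$. Hence $D_i=D^--U_i$ is $\cN(0,P_i)$ given $\omega_{\le i}$, which closes the induction.

For the tail bound we use the method of mixtures \cite{PLS}. Let $\Gamma_i=\sum_{l\le i}\Lambda_l$ and $v=y/(4\log T)$. For each $u$, the process $\exp(u^\top J_i-u^\top\Gamma_iu/2)$ is a martingale in the filtration of the construction. Averaging over $u\sim\cN(0,v^{-1}I)$ gives the mean-one martingale
\[
\det(I+\Gamma_i/v)^{-1/2}\exp\big\{\tfrac12J_i^\top(vI+\Gamma_i)^{-1}J_i\big\}.
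\]
If $|\Gamma|_T\le y$, then $\|\Gamma_i\|\le v$ and the determinant is at most $e^{\tr\Gamma/v}\le T^4$. If also $\|J_i\|>2\sqrt y$, the martingale exceeds $T^{-2}e^{y/v}=T^2$. By the maximal inequality, this occurs for some $i$ with probability at most $T^{-2}$.

The same expression with $(D_i,P_i)$ in place of $(J_i,\Gamma_i)$ has mean one. Hence $\Pp(\|D_i\|>2\sqrt y,\ |P_i|_T\le y)\le T^{-2}$ for each $i$. Since $\sum_{l\le i}(U_l-Z_l)=J_i-D_i$, a union bound proves \eqref{eq:filter}.
\end{proof}

\subsection{Basic decomposition and term-wise analysis}

Put $B_t=I-\eta_tG$, $B_{j,t}=\prod_{i=j+1}^tB_i$, $s_{j,t}=\sum_{i=j+1}^t\eta_i$ and $r_t=g(x_t)-G\Delta_t$.

\begin{lemma}[Deterministic estimates]\label{lem:det}
We have $\|G^{-1}\|\le C$ and $(\eta_j/\eta_t)\|B_{j,t}\|\le Ce^{-cs_{j,t}}$ for $1\le j\le t$. For each fixed $a>0$, the sums $\sum_{j\le t}\eta_je^{-as_{j,t}}$ and $\sum_{t\ge j}\eta_te^{-as_{j,t}}$ are bounded by a constant depending only on $a$ and $\eta$. Consequently $\eta_j\sum_{t\ge j}\|B_{j,t}\|\le C$.
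\end{lemma}

The proof is in Appendix~\ref{app:aux}. Define the linearized iterates by $y_1=0$ and $y_{t+1}=B_ty_t+\eta_t\epsilon_t$, and let $v_t=y_{t+1}/\eta_t$. Iteration and summation by parts give
\begin{align*}
\Delta_{t+1}-y_{t+1}&=B_{1,t}B_1\Delta_1-\sum_{j\le t}\eta_jB_{j,t}r_j,\\
G\sum_{t\le n}y_t&=\sum_{t\le n}\epsilon_t-v_n+\sum_{t<n}\Big(\frac{\eta_t}{\eta_{t+1}}-1\Big)v_t .
\end{align*}
Here $0\le\eta_t/\eta_{t+1}-1\le1/t$ and $\|\Delta_1\|\le C$. Also $\sum_{t\le n}y_{t+1}=\sum_{t\le n}y_t+\eta_nv_n$. Lemma~\ref{lem:det} therefore yields
\begin{equation}\label{eq:dec}
\sqrt T\,\|\Phi_T-G^{-1}M_T\|_\infty
\le C\Big(1+\max_{t\le T}\|v_t\|+\sum_{t\le T}\frac{\|v_t\|}t+\sum_{t\le T}\|r_t\|\Big).
\end{equation}
Set $\rho_1=T^{-\aosc}+T^{-\asm}\sqrt{\log T}$ and $\rho_2=\rho_1+T^{1/2-\alpha}$.

\subsubsection*{Step 1: Algorithmic smoothing}

The following is a dimension-free form of the block inequality \cite[Lemma~4.10]{LLZ}. It is proved in Appendix~\ref{app:aux}.

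\begin{lemma}\label{lem:block}
For $n\ge1$ and $z>0$, $\ \Pp(\max_{t\le n}\|v_t\|>z)\le Cnz^{-p}+Cn\exp(-cz^2/n^\alpha)$.
\end{lemma}

Apply it with $n_l=\lfloor2^{-l}T\rfloor$ and $z_l=C_1\sqrt T\rho_12^{-l/(2p)}$, for $0\le l\le\log_2T$ and a large constant $C_1$. By \eqref{eq:osc}, $n_lz_l^{-p}\le2^{-l/2}T^{-\aosc}$. Since $\alpha>1/p$, we also have $z_l^2/n_l^\alpha\ge C_1^2\log T$. So, outside an event of probability $C\rho_1$, $\max_{t\le n_l}\|v_t\|\le z_l$ for all $l$. Summing over the ranges $n_{l+1}<t\le n_l$ then gives
\begin{equation}\label{eq:sm}
\max_{t\le T}\|v_t\|+\sum_{t\le T}\frac{\|v_t\|}t\le C\sum_lz_l\le C\sqrt T\rho_1 .
\end{equation}

\subsubsection*{Step 2: Nonlinear remainder}

The factor $q/(q+1)$ in \eqref{eq:LLZ} comes from applying Markov's inequality to the whole remainder. We apply it only up to time $\sqrt T$ and use local stability afterwards.

\begin{lemma}\label{lem:nl}
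$\Pp\big(\sum_{t\le T}\|\Delta_t\|^2>C\sqrt T\rho_2\big)\le C\rho_2$.
\end{lemma}

\begin{proof}
Let $z=\sqrt T\rho_2$ and $t_0=\lceil\sqrt T\rceil$. Then $z\ge T^{1-\alpha}\vee T^{\alpha/2}$ and $z\rho_2\ge T^{(1-\alpha)/2}$. By Assumption~\ref{A5}, $\sum_{t<t_0}\|\Delta_t\|^2$ has mean at most $CT^{(1-\alpha)/2}$. It therefore exceeds $z$ with probability at most $C\rho_2$.

Put $\mathcal V_t=\Delta_t^\top\Pi\Delta_t$, $\mu_t=\Delta_t-\eta_tg(x_t)$ and $\tau=\inf\{t\ge t_0:\|\Delta_t\|>(4K^3)^{-1}\}$. Note that $\{t<\tau\}\in\cF_{t-1}$. For $t_0\le t<\tau$, Assumption~\ref{A1} gives
\[
\mu_t^\top\Pi\mu_t\le\mathcal V_t-\eta_t\big(K^{-1}-2K^2\|\Delta_t\|-C\eta_t\big)\|\Delta_t\|^2\le(1-c\eta_t)\mathcal V_t .
\]
Hence, for these $t$,
\begin{equation}\label{eq:lyap}
\mathcal V_{t+1}\le(1-c\eta_t)\mathcal V_t+2\eta_t\mu_t^\top\Pi\epsilon_t+K\eta_t^2\|\epsilon_t\|^2 .
\end{equation}
It follows that
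\[
\Pp(\tau\le T)\le C\,\E\mathcal V_{\tau\wedge T}\le C\eta_{t_0}+C\sum_{t\ge t_0}\eta_t^2\le CT^{1/2-\alpha}.
\]

Divide \eqref{eq:lyap} by $\eta_t$ and sum, using $\eta_t^{-1}-\eta_{t-1}^{-1}\to0$. On $\{\tau>T\}$ this gives
\[
c\sum_{t=t_0}^T\|\Delta_t\|^2\le\frac{\mathcal V_{t_0}}{\eta_{t_0}}
+2\sum_{t=t_0}^T\one_{\{t<\tau\}}\mu_t^\top\Pi\epsilon_t+K\sum_{t=t_0}^T\eta_t\|\epsilon_t\|^2 .
\]
The first term has bounded mean. The second is centered with variance at most $CT^{1-\alpha}\le Cz$. Each exceeds $z$ with probability at most $C/z\le C\rho_2$.

The third term has compensator at most $Cz$. By Burkholder's inequality with exponent $\nu\in(1,2]$, its centered part exceeds $z$ with probability at most
\[
Cz^{-\nu}\sum_{t=t_0}^T\eta_t^\nu\le C(\eta_{t_0}/z)^{\nu-1}\le CT^{-\alpha(\nu-1)}\le CT^{-\aosc}.
\]
The last step uses $\alpha>1/2$ and $(\nu-1)/2\ge\aosc$.
\end{proof}

Since $\|r_t\|\le K\|\Delta_t\|^2$, relations \eqref{eq:dec}, \eqref{eq:sm} and Lemma~\ref{lem:nl} give
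\begin{equation}\label{eq:rem}
\Pp\big(\|\Phi_T-G^{-1}M_T\|_\infty>C\rho_2\big)\le C\rho_2 .
\end{equation}
If $r_t\equiv0$, the same holds with $\rho_1$ in place of $\rho_2$.

\subsection{The leading martingale process}

\begin{proposition}[Vector martingale approximation]\label{prop:mart}
Let $X_j\in\R^k$ satisfy Assumption~\ref{A3}, and let $\Sigma\succeq0$ with $\tr\Sigma\le K$. Put
\[
V_j=\E_{j-1}[X_jX_j^\top],\qquad\delta_j=\max_{0\le n\le j}\Big\|\sum_{t\le n}V_t-n\Sigma\Big\|,
\]
\[
\rho_0=\big\{(k+\log T)\,\E\delta_T/T\big\}^{1/3}+T^{-\aosc}+T^{-1/4}\log T .
\]
Let $\mathcal S_T$ interpolate $\mathcal S_T(n/T)=T^{-1/2}\sum_{j\le n}X_j$ linearly, and let $W$ be a standard Brownian motion in $\R^k$. Then:
\begin{enumerate}
\item[(a)] $\dU(\mathcal S_T,\Sigma^{1/2}W)\le C\{\rho_0+(k/T)^{\adim\wedge1/4}\}$;
\item[(b)] if $p>4$, also $\dU(\mathcal S_T,\Sigma^{1/2}W)\le C\{\rho_0+(k/T)^{\adim\wedge1/3}\log T\}$.
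\end{enumerate}
\end{proposition}

\begin{proof}
In either part, let $\rho$ be the quantity in braces and put $w=T\rho^2$. We may assume $\rho\le1$, so $k\le T$. By \eqref{eq:osc} and Markov's inequality,
\begin{equation}\label{eq:w}
Tw^{-p/2}\le T^{-\aosc},\qquad w\ge k\vee\sqrt T\log^2T,\qquad\Pp(|\delta_TI|_T>w)\le4\rho .
\end{equation}

\smallskip\noindent\emph{Step 1: Continuous interpolation.}
Generate the pairs $(X_j,V_{j+1})$ successively, each as a measurable function of the earlier pairs and of the $j$th unit increment of a scalar Brownian motion. This preserves their joint law, Assumption~\ref{A3}, and the identity defining $V_j$. We may thus assume $\cF_j=\cW_j$, where $(\cW_s)$ is a Brownian filtration. Then $N(s)=\E[\sum_{j\le T}X_j\mid\cW_s]$ is a continuous martingale with $N(j)-N(j-1)=X_j$.

Let $\langle N\rangle$ be its matrix quadratic variation and put $\tau_j=\tr(\langle N\rangle_j-\langle N\rangle_{j-1})$. Write this trace as the average of $\xi^\top(\langle N\rangle_j-\langle N\rangle_{j-1})\xi$ over $\xi\sim\cN(0,I)$. Jensen's inequality and the scalar Burkholder--Davis--Gundy inequality give
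\[
\E_{j-1}\tau_j^{p/2}\le C\,\E_\xi\E_{j-1}|\xi^\top X_j|^p\le C.
\]

Given levels $0=b_0<b_1<\dots<b_m=b$, define
\[
\sigma_{j,i}=j\wedge\inf\{s\ge j-1:\tr(\langle N\rangle_s-\langle N\rangle_{j-1})\ge b_i\}.
\]
For $1\le i\le m$, let $U_{j,i}$ and $Q_{j,i}$ be the increments of $N$ and $\langle N\rangle$ over $[\sigma_{j,i-1},\sigma_{j,i}]$, and let $\bar Q_{j,i}=\E_{j-1}Q_{j,i}$. Dropping the index $i$ denotes the sum over $i$. Then
\begin{equation}\label{eq:cut}
\begin{gathered}
\tr Q_{j,i}\le(b_i-b_{i-1})\one_{\{\tau_j>b_{i-1}\}},\qquad V_j\succeq\bar Q_j,\\
\tr(V_j-\bar Q_j)=\E_{j-1}\|X_j-U_j\|^2=\E_{j-1}(\tau_j-b)_+\le Cb^{1-p/2}.
\end{gathered}
\end{equation}
By optional sampling, $U_j$ and each $U_{j,i}$ have $p$th moment at most $C$ given $\cF_{j-1}$.

Order the pairs $(j,i)$ lexicographically. Let $\cG_{j,i}=\cW_{\sigma_{j,i}}$ for $i<m$, and $\cG_{j,m}=\cW_j$. The pairs $(U_{j,i},Q_{j,i})$ satisfy \eqref{eq:exp}, because the corresponding complex exponential local martingale is bounded. For the same reason, so do the pairs $(HU_{j,i},HQ_{j,i}H)$ for bounded, symmetric, $\cF_{j-1}$-measurable $H$.

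We will apply Lemma~\ref{lem:filter} with $\Sigma_{j,i}=\one_{\{i=1\}}\Sigma$ and $\mathcal I=\{(j,m):j\le T\}$. Put
\[
O_j=j\Sigma+\delta_jI-\sum_{t\le j}\bar Q_t,\qquad\text{so that}\qquad
0\preceq O_j\preceq2\delta_TI+\sum_{t\le T}(V_t-\bar Q_t).
\]
Both choices of $b$ below satisfy $Tb^{1-p/2}\log T\le Cw$. Hence \eqref{eq:w} and \eqref{eq:cut} give
\begin{equation}\label{eq:O}
\Pp\big(|\delta_TI|_T+\max_{j\le T}|O_j|_T>Cw\big)\le4\rho .
\end{equation}

The lemma produces a Gaussian walk with step covariance $\Sigma$. Its normalized interpolation is within $\dU$-distance $C\rho$ of $\Sigma^{1/2}W$. Indeed, $\tr\Sigma\le K$ and Doob's $L^p$ inequality show that a Brownian motion with covariance $\Sigma$ oscillates by more than $\sqrt w$ on one of $T$ unit intervals with probability at most $CTw^{-p/2}$.

\smallskip\noindent\emph{Step 2: Reflection, and the proof of (a).}
Take $b_i=i$ and $m=b=\lfloor w/\log^2T\rfloor$. By \eqref{eq:w},
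\begin{equation}\label{eq:b}
Tb^{1-p/2}\log T\le Cw,\qquad Tb^{2-\nu}\log^3T\le Cw^2 .
\end{equation}
For the first bound, and for the second when $p<4$, the factor $T^{-\aosc}$ absorbs all logarithms. For $p\ge4$ the second bound follows from $w\ge\sqrt T\log^2T$. Lemma~\ref{lem:FN} now gives
\begin{equation}\label{eq:trunc}
\Pp\Big(\max_{n\le T}\Big\|\sum_{j\le n}(X_j-U_j)\Big\|>C\sqrt w\Big)\le C\rho .
\end{equation}

Starting from $R_0=0$, define
\[
R_{j,0}=R_{j-1}+\bar Q_j,\quad R_{j,i}=(R_{j,i-1}-Q_{j,i})_+,\quad
\Xi_{j,i}=(R_{j,i-1}-Q_{j,i})_-,\quad R_j=R_{j,m}.
\]
Since $Q_{j,i}\preceq I$, we have $0\preceq\Xi_{j,i}\preceq I$. Let $\Lambda_{j,i}$ be $\one_{\{i=1\}}(\delta_j-\delta_{j-1})I$ plus the matrix $\Xi$ of the preceding pair, the latter read as $I$ when $(j,i)=(1,1)$. This choice is predictable, and
\[
P_{j,i}=O_j+R_{j,i}+(I-\Xi_{j,i})\succeq0 .
\]
Write $\Xi^{(n)}=\sum_{j\le n}\sum_i\Xi_{j,i}$ and $E_j=\bar Q_j-Q_j$. Then
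\begin{equation}\label{eq:RXi}
R_n=\Xi^{(n)}+\sum_{j\le n}E_j,\qquad\Gamma\preceq(1+\delta_T)I+\Xi^{(T)} .
\end{equation}
Also $|I|_T\le Cw$. In view of \eqref{eq:filter}, \eqref{eq:O} and \eqref{eq:trunc}, part (a) follows once we show
\begin{equation}\label{eq:goal}
\max_{n\le T}|R_n|_T+|\Xi^{(T)}|_T\le Cw\quad\text{with probability at least }1-C/T .
\end{equation}

Let $\zeta_j=\tr Q_j+\tr\bar Q_j$. Then $\zeta_j\le2b$, $\E_{j-1}\zeta_j^\nu\le C$ and $\E_{j-1}\zeta_j^2\le Cb^{2-\nu}$. Put $z=C_2w/\log T$ with $C_2$ large. By Freedman's inequality and \eqref{eq:b}, any adapted real sequence with $|D_j|\le\zeta_j$ satisfies
\begin{equation}\label{eq:fr}
\max_{n\le T}\Big|\sum_{j\le n}(D_j-\E_{j-1}D_j)\Big|\le z
\end{equation}
with probability at least $1-2/T$. We use \eqref{eq:fr} for six sequences, and work on the event where all six bounds hold.

\emph{Operator norms.}
Let $R'_{j,i}=R_{j,0}-\sum_{l\le i}Q_{j,l}$, so that $R_{j,i}\succeq R'_{j,i}$. Then
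\[
\|R_{j,i}\|_F^2-\|R_{j,i-1}\|_F^2\le\|Q_{j,i}\|_F^2-2\langle R_{j,i-1},Q_{j,i}\rangle
\le\|R'_{j,i}\|_F^2-\|R'_{j,i-1}\|_F^2 .
\]
Summing over $i$ gives $\|R_j\|_F\le\|R_{j-1}+E_j\|_F$. Hence both $A_n=R_n$ and $A_n=\sum_{j\le n}E_j$ satisfy
\[
\|A_n\|_F^2\le2\sum_{j\le n}\langle A_{j-1},E_j\rangle+\sum_{j\le n}\zeta_j^2 .
\]
With $D_j=\zeta_j^2/(2b)$, \eqref{eq:fr} gives $\sum_{j\le T}\zeta_j^2\le CTb^{2-\nu}+2bz\le z^2$. With the centered sequence
\[
D_j=(3z)^{-1}\langle A_{j-1},E_j\rangle\one_{\{\|A_{j-1}\|_F\le3z\}},
\]
induction on $n$ gives $\|A_n\|_F^2\le7z^2$. By \eqref{eq:RXi}, $\|R_n\|\le3z$ and $\|\Xi^{(T)}\|\le6z$.

\emph{Traces.}
We use a matrix form of Tanaka's bound on local time. Let $r=(T/k)^{1/\nu}$, and let $f\ge0$ be the convex function with $f(r)=0$ and $f'(t)=-\min\{1,(1-t/r)_+\}$. The function $F(A)=\tr f(A)$ is convex with gradient $f'(A)$, and
\[
F(A)=F(A_+)+\tr A_-,\qquad f'(A)=f'(A_+),\qquad
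\|f'(A)-f'(A')\|\le1\wedge\frac{\|A-A'\|_F}r .
\]
The last bound holds because $-I\preceq f'(A)\preceq0$, and because a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in $\|\cdot\|_F$. Convexity gives
\begin{align*}
F(R_{j,0})-F(R_{j-1})&\le\langle f'(R_{j,0}),\bar Q_j\rangle,\\
\tr\Xi_{j,i}+F(R_{j,i})-F(R_{j,i-1})&\le-\langle f'(R_{j,i}),Q_{j,i}\rangle .
\end{align*}
The map $A\mapsto A_+$ is a Frobenius contraction, so $\|R_{j,i}-R_{j-1}\|_F\le\zeta_j$ for $0\le i\le m$. Replace each gradient by $f'(R_{j-1})$ and sum. Since $F(0)=kr/2$, we obtain
\[
\tr\Xi^{(T)}\le\frac{kr}2+\sum_{j\le T}\langle f'(R_{j-1}),E_j\rangle+\sum_{j\le T}\zeta_j\Big(1\wedge\frac{\zeta_j}r\Big)
\le\frac{kr}2+CTr^{1-\nu}+2z .
\]
The second inequality applies \eqref{eq:fr} to both sums and uses $\zeta(1\wedge\zeta/r)\le\zeta^\nu r^{1-\nu}$. Since $1-1/\nu=2(\adim\wedge\frac14)$, we have $kr=Tr^{1-\nu}=T(k/T)^{1-1/\nu}\le w$. Finally, \eqref{eq:fr} with $D_j=\tr E_j$ gives $\tr R_n\le\tr\Xi^{(T)}+z$. This proves \eqref{eq:goal}, and hence (a).

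\smallskip\noindent\emph{Step 3: Feedback, and the proof of (b).}
The case $p>6$ follows from the case $p=6$, for which $\aosc=2/7>1/4$. So let $4<p\le6$ and put $\kappa=k+\log T$. Take $b_i=2^{i-1}$ for $1\le i\le m$, with $b=b_m$ of order $(T/\kappa)^{2/p}$. Then $m\le C\log T$. Using $\adim>1/4$ and \eqref{eq:cut},
\begin{equation}\label{eq:b2}
(\kappa b+Tb^{1-p/2})\log^2T\le Cw,\qquad\tr Q_{j,i}\le b_i,\qquad\tr\bar Q_{j,i}\le Cb_i^{1-p/2}.
\end{equation}
Put $\theta_i=b_i/b$ and $Y_{0,i}=0$, and define recursively
\[
H_{j,i}=I+\theta_i\sgn(Y_{j-1,i}),\qquad Q'_{j,i}=H_{j,i}Q_{j,i}H_{j,i},\qquad
Y_{j,i}=Y_{j-1,i}+\bar Q_{j,i}-Q'_{j,i}.
\]
Let $U'_{j,i}=H_{j,i}U_{j,i}$. The martingale difference $X_j-\sum_iU'_{j,i}$ has bounded conditional $p$th moment, since $\sum_i\theta_i\le2$. By orthogonality and $p\le6$, its conditional second moment is at most
\[
Cb^{1-p/2}+C\sum_i\theta_i^2b_i^{1-p/2}\le Cmb^{1-p/2}.
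\]
By \eqref{eq:b2} and Lemma~\ref{lem:FN}, \eqref{eq:trunc} holds with $\sum_iU'_{j,i}$ in place of $U_j$.

To bound $Y_{j,i}$ we use the trace-exponential method of \cite{AW}. Let $\lambda=1/(34b)$ and $\Psi(Y)=\tr\cosh(\lambda Y)$. Fix $(j,i)$, write $Y=Y_{j-1,i}$ and $E=\bar Q_{j,i}-Q'_{j,i}$, and drop the other indices. Since $0\preceq H\preceq2I$, we have $\lambda\|E\|\le1$ and $E^2\preceq2b_i\bar Q+8b_iHQH$. The Golden--Thompson inequality, with $e^t\le1+t+t^2$ for $|t|\le1$, gives
\[
\Psi(Y+E)\le\Psi(Y)+\lambda\langle\sinh(\lambda Y),E\rangle+\lambda^2\langle\cosh(\lambda Y),E^2\rangle .
\]
Because $H$ commutes with $Y$,
\begin{align*}
\E_{j-1}\langle\sinh(\lambda Y),E\rangle&=\langle\sinh(\lambda Y)(I-H^2),\bar Q\rangle\le-\theta_i\langle|\sinh(\lambda Y)|,\bar Q\rangle,\\
\E_{j-1}\langle\cosh(\lambda Y),E^2\rangle&\le34b_i\langle\cosh(\lambda Y),\bar Q\rangle .
\end{align*}
Now $34\lambda b_i=\theta_i$ and $\cosh t-|\sinh t|\le1$. So the conditional drift of $\Psi$ is at most $\lambda\theta_i\tr\bar Q\le1$. Thus $\Psi(Y_{n,i})+T-n$ is a nonnegative supermartingale starting from $k+T\le2T$. With probability at least $1-m/T^2$ it stays below $2T^3$ for every $i$, and then $\max_{n,i}\|Y_{n,i}\|\le Cb\log T$.

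Put $\delta'_0=0$ and $\delta'_j=8b+\max_{n<j}\sum_i\|Y_{n,i}\|$ for $j\ge1$. Apply Lemma~\ref{lem:filter} to $(U'_{j,i},Q'_{j,i})$ with
\[
\Lambda_{j,i}=\one_{\{i=1\}}(\delta_j+\delta'_j-\delta_{j-1}-\delta'_{j-1})I .
\]
Since $\sum_l\|Q'_{j,l}\|\le8b$,
\[
P_{j,i}=O_j+\delta'_jI+\sum_{l\le m}Y_{j-1,l}+\bar Q_j-\sum_{l\le i}Q'_{j,l}\succeq0 .
\]
Moreover $P_{j,m}\preceq O_j+2\delta'_{T+1}I$ and $\Gamma=(\delta_T+\delta'_T)I$. On the event above, $|\delta'_{T+1}I|_T\le C\kappa b\log^2T\le Cw$. Together with \eqref{eq:O} and \eqref{eq:filter}, this proves (b).
\end{proof}

\subsection{Completion of the theorem proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:mart} to $X_j=LG^{-1}\epsilon_j$ and $\Sigma=LG^{-1}SG^{-\top}L^\top$. Since $\|LG^{-1}\|\le C$, its hypotheses hold with a larger dimension-free constant, and $\E\delta_T\le CT^{1-3\gamma}$. Because $\asm<1/4$, we have $\rho_0+\rho_2\le C\cR_{T,k}$.

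Part (a) and \eqref{eq:rem} give
\[
\dU(L\Phi_T,LZ_\star)\le C\{\cR_{T,k}+(k/T)^{\adim\wedge1/4}\}.
\]
This proves the theorem for $p\le4$, and the second bound in \eqref{eq:upper2} for all $p$. If $k\le T^{1/3}$, then $(k/T)^{1/4}\le T^{-1/6}\le\cR_{T,k}$, because $\asm\wedge(\alpha-\frac12)\le\frac16$. So \eqref{eq:upper} holds in this case too.

For $p>4$, put $\beta=\adim\wedge\frac13$. Part (b) gives the bound $C\{\cR_{T,k}+(k/T)^\beta\log T\}$. If $\gamma<\beta$, the last term is at most $Ck^{1/3}T^{-\gamma}$, which proves \eqref{eq:upper}. In general $(k/T)^\beta\le\cR_{T,k}$ because $\gamma\le1/3$, which proves the first bound in \eqref{eq:upper2}.
\end{proof}

\section{Related Work}\label{sec:rel}

\subsection*{Finite-time analysis and Gaussian approximation}

For the terminal Polyak--Ruppert average, Gaussian approximation rates are known for stochastic gradient descent \cite{She} and for linear SA \cite{BMNS}. Belomestny, Naumov and Samsonov \cite{BNS} give a scalar example with Kolmogorov error of order $T^{1/2-\alpha}+T^{\alpha-1}$. The first of these terms is due to curvature, and our nonlinear lower bound uses the same mechanism. Wasserstein bounds for the terminal value of a vector martingale appear in \cite{FKS,Bonis}. These results concern one time point.

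\subsection*{Quantitative trajectory approximations}

The closest work is \cite{LLZ}. The problem, the assumptions and the division of the error into four mechanisms come from that paper, as do the sharp smoothing rate and the exponent $\aosc$ for SA. Xie et al.\ \cite{Xie} give almost-sure approximation rates for averaged SA, and Keslin and Wu \cite{KW} treat constant step sizes.

For noise paths, Courbot \cite{Cou} gives Prokhorov bounds for multidimensional martingales, and Cuny, Dedecker and Merlev\`ede \cite{CDM} prove strong approximations for vector martingales in fixed dimension. Li and Wu \cite{LW} obtain the optimal strong rate, in fixed dimension, for stationary functions of i.i.d.\ innovations. Mies and Steland \cite{MS} allow a growing dimension under physical dependence conditions. For i.i.d.\ vectors with bounded fourth moment, \cite[Theorem~2.3]{FSWW} gives an $L^4$ path error $O((d/T)^{1/4}\log T)$. Our sparse example is of the type in Remark~2.2 of that paper. Proposition~\ref{prop:mart} allows random conditional covariances, controls only their partial sums, and needs no stationarity or nondegeneracy.

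\section{Conclusion}

Under the assumptions of \cite{LLZ}, the worst-case Brownian approximation error of the full SA path has order $1\wedge\cR_{T,d}$ throughout the range \eqref{eq:range}. The dimension enters only through the noise, and the approximation is uniformly valid exactly when $d=o(T^{3\gamma})$.

Two questions are not settled here. We do not know whether the factor $\log T$ can be removed outside \eqref{eq:range}. For the smaller class with constant conditional covariance and $p>6$, our bounds also leave the exponent of $d/T$ between $1/3$ and $\adim$.

\begin{thebibliography}{99}\small
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48 (2002).
\bibitem{BNS} D. Belomestny, A. Naumov and S. Samsonov. Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
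\bibitem{Bonis} T. Bonis. Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228, 2026.
\bibitem{BMNS} B. Butyrin, E. Moulines, A. Naumov and S. Samsonov. Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
\bibitem{Cou} B. Courbot. Rates of convergence in the functional CLT for multidimensional continuous time martingales. \emph{Stochastic Process. Appl.} 91 (2001).
\bibitem{CDM} C. Cuny, J. Dedecker and F. Merlev\`ede. Rates of convergence in invariance principles for random walks on linear groups via martingale methods. \emph{Trans. Amer. Math. Soc.} 374 (2021).
\bibitem{PLS} V. H. de la Pe\~na, T. L. Lai and Q.-M. Shao. \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem{DF} P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18 (1990).
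\bibitem{Dv} A. Dvoretzky. Asymptotic normality for sums of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1972.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020).
\bibitem{FGL} X. Fan, I. Grama and Q. Liu. Deviation inequalities for martingales with applications. \emph{J. Math. Anal. Appl.} 448 (2017).
\bibitem{FKS} X. Fang, Y. Koike and Z.-Y. Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557, 2026.
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975).
\bibitem{KS} O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields} 88 (1991).
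\bibitem{KW} J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
\bibitem{Lee} S. Lee, Y. Liao, M. H. Seo and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. \emph{Proc. AAAI} 36 (2022).
\bibitem{LLZ} Xiang Li, Jiadong Liang and Zhihua Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338, 2026.
\bibitem{LW} Xiaoli Li and W. B. Wu. Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775, 2026.
\bibitem{MS} F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29 (2023).
\bibitem{MP} D. Monrad and W. Philipp. The problem of embedding vector-valued martingales in a Gaussian process. \emph{Theory Probab. Appl.} 35 (1991).
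\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951).
\bibitem{She} M. Sheshukova, S. Samsonov, D. Belomestny, E. Moulines, Q.-M. Shao, Z.-S. Zhang and A. Naumov. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719, 2025.
\bibitem{Xie} C. Xie, K. Jin, J. Liang and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:FN}]
For real martingales the statement is \cite[Corollary~2.5]{FGL}, applied to both signs. We pass to vectors by the dimension reduction of \cite{KS}.

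Let $S_j=\sum_{i\le j}D_i$. Put $a_j=D_j^\top S_{j-1}/\|S_{j-1}\|$, with $a_j=0$ if $S_{j-1}=0$, and $a'_j=(\|D_j\|^2-a_j^2)^{1/2}$. With independent random signs $\varsigma_j$, define complex numbers by $S'_0=0$ and
\[
S'_j=S'_{j-1}+(a_j+\mathrm i\varsigma_ja'_j)\,S'_{j-1}/|S'_{j-1}|,
\]
where the last ratio is read as $1$ if $S'_{j-1}=0$. This is a martingale in the filtration enlarged by the signs. By induction, $|S'_j|=\|S_j\|$ and $|S'_j-S'_{j-1}|=\|D_j\|$. Apply the real inequality to its real and imaginary parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For every $u$, $K^{-1}\|u\|^2\le2u^\top\Pi Gu\le2K\|u\|\|Gu\|$. Hence $\|G^{-1}\|\le2K^2$. Also
\[
(B_tu)^\top\Pi B_tu\le(1-K^{-2}\eta_t+K^4\eta_t^2)\,u^\top\Pi u .
\]
Since $\sum_t\eta_t^2<\infty$, this gives $\|B_{j,t}\|\le C\exp\{-s_{j,t}/(2K^2)\}$. Since $1/i=o(\eta_i)$,
\[
\log(\eta_j/\eta_t)\le\sum_{i=j+1}^t\frac1{i-1}\le C+\frac{s_{j,t}}{4K^2},
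\]
and the product bound follows. Up to the single term $\eta_j$, the two sums are Riemann sums for part of $\int_0^\infty e^{-as}\,ds$ with mesh at most $\eta$, so they are bounded. The last claim combines the product bound with the second sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Put $F_{j,t}=(\eta_j/\eta_t)B_{j,t}$ and $F_{0,t}=0$. Then
\[
v_t=\sum_{j\le t}F_{j,t}\epsilon_j=\sum_{j\le t}(F_{j,t}-F_{j-1,t})\sum_{i=j}^t\epsilon_i .
\]
For $j\ge2$, $F_{j-1,t}=(\eta_{j-1}/\eta_j)B_jF_{j,t}$. Lemma~\ref{lem:det} therefore gives $\|F_{j,t}-F_{j-1,t}\|\le C\eta_je^{-cs_{j,t}}$, and this also holds for $j=1$.

Split $\{1,\dots,n\}$ into consecutive blocks of length $h=\lceil n^\alpha\rceil$, the last possibly shorter. Let $U$ be the largest norm of a noise sum over an initial segment of a block. The interval $[j,t]$ meets at most $2+(t-j)/h\le2+s_{j,t}/\eta$ blocks. Hence $\|\sum_{i=j}^t\epsilon_i\|\le C(1+s_{j,t})U$, and Lemma~\ref{lem:det} gives $\max_{t\le n}\|v_t\|\le CU$. Applying Lemma~\ref{lem:FN} on each block,
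\[
\Pp(U>z)\le C\lceil n/h\rceil\big(e^{-cz^2/h}+hz^{-p}\big).\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Conventions}

Multiplying $g$ and $\epsilon_t$ by a positive constant, and dividing $\eta$ by it, changes neither $\Phi_T$ nor $Z_\star$. After adjusting $K_0$ we may thus take $\eta=1/2$. A model extends to higher dimensions by adding noiseless linear coordinates, so it suffices to use at most $d$ coordinates.

All models below have $x_1=x^\star=0$ and $G=I$, and $g(x)=x$ unless stated otherwise. Each satisfies
\[
\E\|\Delta_{t+1}\|^2\le(1-\eta_t/2)\E\|\Delta_t\|^2+C\eta_t^2 .
\]
Since $\eta_t/\eta_{t+1}=1+o(\eta_t)$, induction gives Assumption~\ref{A5}. Iterating the recursion,
\begin{equation}\label{eq:end}
\Phi_T(1)=\frac1{\sqrt T}\sum_{j\le T}A_j(\epsilon_j-r_j),\qquad
A_j=\eta_j\sum_{t=j}^T\prod_{i=j+1}^t(1-\eta_i)\in[0,C].
\end{equation}
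For $j\le T/2$ and $T$ large, $A_j\ge1-(1-\eta_j)^{T-j+1}\ge1/2$.

Let $\omega_a(f,h)$ be the largest increment of $f$ over subintervals of $[a,1]$ of length at most $h$. If $d_{\mathrm S}(f,f')<\delta\le\log2$, the time change fixes $1$ and at most doubles lengths. Hence
\begin{equation}\label{eq:J1}
\begin{gathered}
\|f(1)-f'(1)\|<\delta,\\
\omega_0(f',h)\le\omega_0(f,2h)+2\delta,\qquad
\omega_{3/4}(f',h)\le\omega_{1/2}(f,2h)+2\delta .
\end{gathered}
\end{equation}

Put $\psi(h)=\sqrt{h\log(1/h)}$. We use two Gaussian facts.
\begin{enumerate}
\item[(G1)] Among at least $c/h$ independent $\cN(0,h)$ variables, one exceeds $\psi(h)$ with probability tending to one as $h\to0$. Indeed, each does so with probability $h^{1/2+o(1)}$.
\item[(G2)] With probability at least $3/4$, at least half of the coordinates of a standard Gaussian vector exceed $1/10$ in absolute value. This follows from Markov's inequality, since each coordinate fails with probability at most $0.08$.
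\end{enumerate}

\subsection{Conditional-covariance stabilization}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
In both constructions, $\chi$ is a Bernoulli$(\rho)$ variable revealed at time $1$, and the $\xi_t$ are standard Gaussian, independent of each other and of $\chi$.

\emph{The factor $d^{1/3}$.}
Let $\rho=1\wedge d^{1/3}T^{-\gamma}$ and $\epsilon_t=\chi\rho\,d^{-1/2}\xi_t\one_{\{2\le t\le T\}}\in\R^d$. Assumption~\ref{A3} holds with a constant depending only on $p$. With $S=0$, the expected discrepancy at any horizon $H$ is at most
\[
\rho^3d^{-1}(H\wedge T)\le T^{-3\gamma}(H\wedge T)\le H^{1-3\gamma},
\]
so Assumption~\ref{A4} holds. Given $\chi=1$, \eqref{eq:end} shows that $\Phi_T(1)\sim\cN(0,\sigma^2\rho^2I/d)$ with $\sigma\ge1/3$. By (G2), $\Pp(\|\Phi_T(1)\|\ge\rho/60)\ge3\rho/4$. Since $Z_\star=0$, \eqref{eq:prok} fails for $\delta<\rho/60$.

\emph{The factor $(\log T)^{1/3}$.}
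Work in dimension one. Let $\rho=T^{-\gamma}(\log T)^{1/3}$, $\ell=\lceil T\rho^2/\log T\rceil$ and $h=\ell/T$. Then $\psi(h)\ge c\rho$ and $h=o(\rho)$.

Place $\lfloor T/(768\ell)\rfloor$ consecutive cycles of $256\ell$ steps inside $(T/2,T]$. If $\chi=1$, let $\epsilon_t=16\xi_t$ on the first $\ell$ steps of each cycle and $\epsilon_t=0$ on its other steps. In all other cases let $\epsilon_t=\xi_t$. With $S=1$, the discrepancy vanishes up to time $T/2$ and never exceeds $256\ell\chi$. Since $\rho\ell\le2T^{1-3\gamma}$, Assumptions~\ref{A3} and~\ref{A4} hold with fixed constants.

By (G1), $\Pp(\omega_0(M_T,h)\ge16\psi(h))\ge\rho/2$. For Brownian motion, cover $[0,1]$ by overlapping intervals of length $4h$. The reflection principle gives
\[
\Pp\big(\omega_0(W,2h)\ge8\psi(h)\big)\le Ch^{-1}\exp\{-64\psi(h)^2/(32h)\}=Ch=o(\rho).
\]
By \eqref{eq:J1} and \eqref{eq:prok}, $\dP(M_T,W)\ge4\psi(h)\wedge(\rho/4)\ge c\rho$.

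The linear case of \eqref{eq:rem} now gives $c\rho\le\cD_{T,d}+C\rho_1$. Theorems~\ref{thm:mom} and~\ref{thm:rec}, proved independently below, give $\rho_1\le C\cD_{T,d}$. Hence $\cD_{T,d}\ge c\rho$.
\end{proof}

\subsection{Limited noise moments}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Let $n\le d$, $\varpi\in(0,1)$ and $u=\varpi^{-1/p}$. Take i.i.d.\ noise in $\R^n$ that is zero with probability $1-\varpi$ and otherwise uniform on $\{\pm ue_1,\dots,\pm ue_n\}$. Then $\E\|\epsilon_t\|^p=1$, the covariance discrepancy is zero, and $Z_\star(1)\sim\cN(0,\varpi^{2\adim}I/n)$.

First let $n=1$, $\rho=T^{-\aosc}$ and $\varpi=\rho/T$. Then $u=\sqrt T\rho$, and $Z_\star(1)$ has variance $\rho^3$. With probability at least $\rho/3$, exactly one of the first $T$ inputs is nonzero and it arrives by time $T/2$. In that case $|\Phi_T(1)|\ge\rho/2$ by \eqref{eq:end}. On the other hand, $\Pp(|Z_\star(1)|\ge\rho/4)\le2e^{-1/(32\rho)}=o(\rho)$. Thus $\cD_{T,d}\ge\rho/4$.

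Next let $n=d\wedge T$ and $\varpi=n/(100T)$. By Markov's inequality, with probability at least $3/4$ at most $n/25$ of the first $T$ inputs are nonzero. Then $\Phi_T(1)$ has at most $n/25$ nonzero coordinates. By (G2), with probability at least $3/4$ the vector $Z_\star(1)$ is at distance at least $\varpi^{\adim}/20$ from every such vector. So \eqref{eq:prok} fails at $\delta=\varpi^{\adim}/20$, and $\cD_{T,d}\ge c\,(1\wedge d/T)^{\adim}$.
\end{proof}

\subsection{Smoothing and nonlinearity}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Both models are scalar with i.i.d.\ $\cN(0,1)$ noise, so $Z_\star=W$.

\emph{Smoothing.}
Let $g(x)=x$, and call the resulting path $\Phi_T^0$. Each $\Delta_t$ is centered Gaussian with variance at most $C\eta_t$. With probability tending to one, $|\Delta_t|\le CT^{-\alpha/2}\sqrt{\log T}$ for all $T/2\le t\le T+1$. Then $\Phi^0_T$ has slope at most $CT^{\asm}\sqrt{\log T}$ in absolute value on $[1/2,1]$.

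For $h=c_0T^{\alpha-1}$ with $c_0$ small, this gives $\omega_{1/2}(\Phi^0_T,2h)\le\psi(h)/2$. By (G1), $\omega_{3/4}(W,h)>\psi(h)$ with probability tending to one. Hence \eqref{eq:J1} gives $\dP(\Phi^0_T,W)\ge\psi(h)/4\ge cT^{-\asm}\sqrt{\log T}$.

\emph{Nonlinearity.}
Let $g(x)=x-\phi(x)$ with $\phi(x)=(x^2\wedge1)/2$. Then $g(x)/x\in[1/2,3/2]$ for $x\ne0$, so
\begin{gather*}
(1-3\eta_t)\E\Delta_t^2+\eta_t^2\le\E\Delta_{t+1}^2\le(1-\eta_t/2)\E\Delta_t^2+\eta_t^2,\\
\E\Delta_{t+1}^4\le(1-\eta_t/2)\E\Delta_t^4+6\eta_t^2\E\Delta_t^2+3\eta_t^4 .
\end{gather*}
By induction, $\E\Delta_t^4\le C\eta_t^2$ for all $t$, and $\E\Delta_t^2\ge c\eta_t$ for large $t$. Since $2\phi(x)\ge x^2-x^4$, we get $\E\phi(\Delta_t)\ge c\eta_t$ for large $t$.

Drive both models by the same noise. By \eqref{eq:end},
\[
\Phi_T(1)=\Phi_T^0(1)+Y,\qquad Y=T^{-1/2}\sum_{j\le T}A_j\phi(\Delta_j)\ge0 .
\]
With $\mu=T^{1/2-\alpha}$, we have $\E Y\ge c\mu$, and Minkowski's inequality gives $\E Y^2\le C\mu^2$. The Paley--Zygmund inequality yields $\Pp(Y\ge c\mu)\ge c$. Since $\Phi_T^0(1)$ is centered with bounded variance, the event $\{Y\ge c\mu,\ |\Phi^0_T(1)|\le C\}$ has probability bounded below for $C$ large. Therefore
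\[
\E\arctan\Phi_T(1)-\E\arctan\Phi^0_T(1)\ge c\mu .
\]
The functional $f\mapsto\arctan f(1)$ is bounded and $1$-Lipschitz for $d_{\mathrm S}$. By Strassen's coupling theorem, the left side is at most $(1+\pi)\dP(\Phi_T,\Phi^0_T)$. Both models have the limit $W$, so $\dP(\Phi_T,\Phi^0_T)\le2\cD_{T,d}$. Hence $\cD_{T,d}\ge c\mu$.
\end{proof}

\end{document}
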